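# The Sup-Norm Price of Choosing Bandwidth Matrices Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for kernel density estimation (KDE) hold simultaneously over all points and all bandwidth matrices, so an oracle may use the best matrix at each point. We study how closely an estimator can follow this oracle in sup-norm. Densities are continuous, bounded and supported in a fixed cube, bandwidth matrices are bounded above, and bias is measured by local oscillation. We show that (1) in the plane the oracle bound can be matched within a factor of order $\log n/\log\log n$, and that this order is optimal. (2) In dimension three, the window volume $v$ in the variance term must be replaced by $v^{3/2}$, and this suffices up to the same factor. (3) In dimension $d$, for matrices that are scalar plus rank $k<d/2$, the exact exponent of $v$ is $d/(d-k)$. For unrestricted matrices it lies between $2-1/\lceil d/2\rceil$ and $2$. Finally, (4) for densities on $\mathbb R^3$ that are $\alpha$-Hölder on ellipsoids of unknown local shape, $\alpha\le1$, the minimax rate is $n^{-\alpha/(2\alpha+9/2)}$ while the oracle attains $n^{-\alpha/(2\alpha+3)}$, both up to logarithms.

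## 1. Introduction

A multivariate density may change slowly in some directions and quickly in others, and these directions may differ from place to place. KDE can exploit this by using a different bandwidth matrix $\mathbf H(x)$ at each point (Terrell & Scott, 1992). With such adaptive procedures in mind, Jiang (2017) proved finite-sample bounds that hold for all $x$ and all $\mathbf H$ at once. His argument bounds the error at $x$ by the oscillation of the density on the kernel's window plus a multiple of $\sqrt{\log n/(nv)}$, where $v=\sqrt{\det\mathbf H}$. The stochastic term does not depend on the shape of the window.

Choosing the best window requires knowledge of the density. We ask whether the resulting bound can be attained from the data alone.

The answer depends on the dimension, for a geometric reason. Two windows on which the density takes clearly different values cannot meet. In the plane, long windows that are close together and do not meet must be nearly parallel. This rigidity lets us match the oracle within a logarithmic factor. In space they can be skew. Using the lines on a hyperboloid, we construct pairs of densities on which the oracle has polynomially small uniform error while no estimator is consistent.

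We measure the loss by the least exponent $a\ge1$ for which the oracle bound, with $v^a$ in place of $v$, can be attained within a factor $n^{o(1)}$. Under the assumptions of Section 3, the results are as follows.

| Bandwidth matrices | Exponent $a$ | Extra factor in the upper bound |
|---|---|---|
| all, $d=2$ | $1$ | $\log n/\log\log n$, and this is optimal |
| all, $d=3$ | $3/2$ | $\log n/\log\log n$ |
| scalar plus rank $k<d/2$, any $d$ | $d/(d-k)$ | constant |
| all, $d\ge4$ | between $2-1/\lceil d/2\rceil$ and $2$ | constant, at $a=2$ |

The lower bounds apply to every estimator. We do not close the gap in the last row, and our estimator is not designed to be computationally efficient.

## 2. Contributions and Related Works

**Uniform bounds for KDE.** Einmahl & Mason (2005) established uniformity in the bandwidth asymptotically. Jiang (2017) gave finite-sample bounds over bandwidth matrices, and Kim et al. (2019) gave bounds that adapt to the intrinsic dimension. These results control the stochastic error of a data-driven bandwidth, but do not provide a bandwidth with small bias. Theorem 3 shows that, for local matrices and $d\ge3$, no rule can realize the best of these bounds.

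**Bandwidth selection.** For scalar bandwidths, local adaptation goes back to Lepski et al. (1997). Kerkyacharian et al. (2001) developed local selection of diagonal bandwidths. Lepski (2013) proved a sup-norm oracle inequality for a diagonal bandwidth that is constant in $x$. Varet et al. (2019) treat a constant full matrix under $L_2$ loss.

The closest results are the pointwise oracle inequalities of Goldenshluger & Lepski (2008; 2014), the first of which allows rotations, and the inequality of Lepski (2015) for varying diagonal bandwidths. All use an enlarged bias term. For example, in Goldenshluger & Lepski (2014) a bandwidth used at $x$ is also charged for averages of its bias at other points. This charge can be large when the appropriate shape changes with $x$.

Our benchmark charges a window only for the oscillation on that window. To our knowledge, no sharp sup-norm bounds against this benchmark have been published for bandwidth matrices of varying orientation.

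**Impossibility results.** Devroye & Lugosi (2000) showed that the best variable-bandwidth estimate on the line cannot be matched in $L_1$. Their benchmark is the actual error of that estimate. Ours is the more conservative sum of oscillation and noise level, which can be matched within a constant for scalar bandwidths (Theorem 1 with $k=0$). The obstruction here therefore comes from the shape of the windows.

**Low-rank bandwidths.** Under the manifold hypothesis it is natural to stretch the kernel along $k$ estimated directions, as Vincent & Bengio (2002) do for kernels centered at the data. For windows of this form centered at the estimation point, we obtain the exact exponent whenever $k<d/2$.

**Techniques.** Our estimator selects the simplest density consistent with a multiscale family of tests, following Nemirovski (1985). The telescoping kernel of Section 4 is the two-dimensional formula of Smolyak (1963). That non-crossing segments have Lipschitz directions is familiar from optimal transport (Caffarelli et al., 2002), and the rulings of quadrics are classical. The main new step is Lemma 4. It shows that one such kernel reproduces two functions at once, although the orientations of their windows vary arbitrarily.

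## 3. Background and Setup

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, distribution $\mathcal F$ and empirical distribution $\mathcal F_n$. Let $B$ be the closed unit ball. Positive constants $c,C$ depend only on $d$ unless stated otherwise.

**Assumption 1.** *$f$ belongs to the set $\mathcal D$ of continuous densities on $\mathbb R^d$ that are at most $1$ and vanish outside $[-2,2]^d$.*

**Assumption 2.** *The kernel $K$ is a bounded probability density supported in $B$, and $K(u)$ is a non-increasing function of $|u|$.*

**Definition 1** (Bandwidth matrices). *For $0\le k\le d-1$, let*
$$\mathcal H_k:=\{\mathbf H=h^2\mathbf I+\mathbf S:\ h>0,\ \mathbf S\succeq0,\ \operatorname{rank}\mathbf S\le k,\ \mathbf H\preceq\mathbf I\}.$$
*Write $E_{\mathbf H}:=\mathbf H^{1/2}B$ and $v(\mathbf H):=\sqrt{\det\mathbf H}$. The KDE is*
$$\widehat f_{\mathbf H}(x):=\frac1{n\,v(\mathbf H)}\sum_{i=1}^nK\big(\mathbf H^{-1/2}(x-X_i)\big).$$

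Thus $\mathcal H_0$ consists of the scalar bandwidths, and $\mathcal H_{d-1}$ of all positive definite $\mathbf H\preceq\mathbf I$.

**Definition 2** (Oracle bound). *Let*
$$\omega_f(x,\mathbf H):=\sup_{y\in E_{\mathbf H}}|f(x+y)-f(x)|,\qquad \sigma_n(v):=\sqrt{\frac{\log n}{nv}}.$$
*For $a\ge1$, define*
$$R_k^a(f):=\sup_{x\in\mathbb R^d}\ \inf_{\mathbf H\in\mathcal H_k}\Big\{\omega_f(x,\mathbf H)+\sigma_n\big(v(\mathbf H)^a\big)\Big\}.$$

For $f,g\in\mathcal D$ it follows directly that
$$\sigma_n(1)\le R_k^a(f)\le2,\qquad |R_k^a(f)-R_k^a(g)|\le2\|f-g\|_\infty.\tag{1}$$

We call an ellipsoid or segment centered at $x$ *$\epsilon$-flat* for $f$ if $|f-f(x)|\le\epsilon$ on it. We also write $\Lambda_n:=\log n/\log\log n$.

## 4. Uniform Convergence Bounds

The first lemma is the bound of Jiang (2017), with the oscillation taken over the ellipsoid itself instead of an enclosing ball.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-1/n$, for all $x$ and $\mathbf H$,*
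$$|\widehat f_{\mathbf H}(x)-f(x)|\le\omega_f(x,\mathbf H)+C\big(\sigma_n(v(\mathbf H))+\sigma_n(v(\mathbf H))^2\big),$$
*where $C$ depends on $d$ and $K$.*

*Proof.* By Lemma 3 of Jiang (2017), with this probability every ellipsoid $E$ satisfies
$$|\mathcal F_n(E)-\mathcal F(E)|\le\beta_n\sqrt{\mathcal F(E)}+\beta_n^2,\qquad \beta_n=C\sqrt{\log n/n}.$$
Write $K=\int_0^{K(0)}\mathbb 1\{K>t\}\,dt$. Each superlevel set gives an ellipsoid inside $x+E_{\mathbf H}$, which has mass at most $Cv(\mathbf H)$. Integrating over $t$ bounds the stochastic error. The bias is at most $\omega_f(x,\mathbf H)$. □

An oracle that knows $f$ can therefore choose $\mathbf H(x)\in\mathcal H_k$, before seeing the data, so that its uniform error is at most $CR_k^1(f)$ with this probability.

Our estimator uses a larger family of test functions. Fix a smooth $\kappa$ supported in $[-1,1]$ with $\int\kappa=1$ and $\int t^i\kappa(t)\,dt=0$ for $1\le i\le4$. Put $\kappa_s(t):=\kappa(t/s)/s$ and
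$$\lambda:=(\log n)^{1/4},\qquad s_j:=\lambda^{-j-1},\qquad t_j:=\lambda^{j-1},\qquad J_n:=\lceil\log n/\log\lambda\rceil.$$
We take $n$ large enough that $\lambda\ge12$. Note that $J_n\le C\Lambda_n$. On $\mathbb R^2$ define
$$\Phi_J(y):=\sum_{j=1}^J\kappa_{s_j}(y_1)\kappa_{t_{j-1}}(y_2)-\sum_{j=1}^{J-1}\kappa_{s_j}(y_1)\kappa_{t_j}(y_2).$$

Let $N(\psi):=\|\psi\|_2^2+\|\psi\|_\infty$. The terms of the first sum are bounded by $C\lambda^3$, and the supports of terms $j$ and $j'$ overlap in area at most $4\lambda^{-3-|j-j'|}$. The same holds for the second sum with $2$ in place of $3$. Hence
$$N(\Phi_J)\le CJ\lambda^3\le C\Lambda_n^2\qquad(J\le J_n).\tag{2}$$

**Definition 3** (Tests). *The templates are $\Theta_0(y):=\prod_{i=1}^d\kappa(y_i)$, together with $\Phi_J$ if $d=2$ and $\Phi_J(y_1,y_2)\kappa(y_3)$ if $d=3$, for $1\le J\le J_n$. A test is a function*
$$\psi(y)=|\det A|^{-1}\,\Theta\big(A^{-1}(y-x)\big),$$
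*where $\Theta$ is a template, $x\in[-2,2]^d$, $\|A\|\le1$ and $\|A^{-1}\|\le n^2$. Its noise level is*
$$\tau(\psi):=\sqrt{N(\psi)\log n/n}=\sqrt{N(\Theta)}\ \sigma_n(|\det A|).$$

**Lemma 2.** *Fix $k$ and $a$. There is an estimator $\widetilde f$ with values in $\mathcal D$ such that, for every $f\in\mathcal D$, with probability at least $1-1/n$ we have $R_k^a(\widetilde f)\le2R_k^a(f)$ and*
$$\Big|\int\psi\,(f-\widetilde f)\Big|\le C\big(\tau(\psi)+\tau(\psi)^2\big)+\frac1n\quad\text{for every test }\psi.\tag{3}$$

*Proof.* Each template has support radius and $C^1$ norm at most $n^C$. A net of polynomially small mesh in $(A,x)$ therefore gives a set $\Psi$ of at most $n^C$ tests with the following property: every test $\psi$ has some $\psi'\in\Psi$ with $\|\psi-\psi'\|_1\le1/n$ and $\tau(\psi')\le2\tau(\psi)$.

Since $f\le1$, we have $\operatorname{Var}\psi(X_1)\le\|\psi\|_2^2$. By Bernstein's inequality and a union bound, there is a constant $C_0$ such that, with probability at least $1-1/n$,
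$$\Big|\int\psi\,d\mathcal F_n-\int\psi f\Big|\le C_0\big(\tau(\psi)+\tau(\psi)^2\big)\quad\text{for all }\psi\in\Psi.\tag{4}$$

Fix a sequence that is dense in $\mathcal D$ for the sup-norm. Let $\mathcal C$ consist of those of its members $g$ that satisfy (4) with $g$ in place of $f$ and $2C_0$ in place of $C_0$. Let $\widetilde f$ be the first $g\in\mathcal C$ with $R_k^a(g)\le2\inf_{\mathcal C}R_k^a$. If $\mathcal C$ is empty, take the first member of the sequence. This choice is measurable.

On the event (4), $\mathcal C$ contains densities arbitrarily close to $f$, so $\inf_{\mathcal C}R_k^a\le R_k^a(f)$ by (1). The triangle inequality gives (3) on $\Psi$. It extends to all tests because $\|f-\widetilde f\|_\infty\le1$. □

## 5. Oracle Inequality

Define
$$a(d,k):=\begin{cases}d/(d-k)&\text{if }2k<d,\\ 1&\text{if }(d,k)=(2,1),\\ 3/2&\text{if }(d,k)=(3,2),\\ 2&\text{if }d\ge4\text{ and }2k\ge d.\end{cases}$$

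**Theorem 1.** [Uniform bound against the local oracle] *Let $a=a(d,k)$ and let $\widetilde f$ be the estimator of Lemma 2. For $n$ sufficiently large depending on $d$, and every $f\in\mathcal D$, with probability at least $1-1/n$,*
$$\|\widetilde f-f\|_\infty\le\begin{cases}C\,\Lambda_n\,R_k^a(f)&\text{if }(d,k)=(2,1)\text{ or }(3,2),\\ C\,R_k^a(f)&\text{otherwise.}\end{cases}$$

**Remark 1.** The same bounds hold in expectation, since $\|\widetilde f-f\|_\infty\le1$ and $R_k^a(f)\ge1/n$.

**Remark 2.** The estimator yields a bandwidth selector. From a countable dense subset of $\mathcal H_k$, choose $\widehat{\mathbf H}(x)$ to minimize $|\widehat f_{\mathbf H}(x)-\widetilde f(x)|$ within $1/n$. By Lemma 1, the KDE $\widehat f_{\widehat{\mathbf H}(x)}(x)$ has error at most $2\|\widetilde f-f\|_\infty+CR_k^1(f)+1/n$. It thus satisfies Theorem 1 with probability at least $1-2/n$, with $C$ depending also on $K$.

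To prove the theorem we compare $f$ and $\widetilde f$ at a point where each has a flat ellipsoid. We could average over the intersection of the two ellipsoids, but its volume may be as small as $v^2$. The next two lemmas avoid this loss in the plane by using the flat ellipses at other points.

**Lemma 3** (Non-crossing segments). *Let $\lambda\ge12$ and let $\varphi:\mathbb R^2\to\mathbb R$ be continuous. Suppose that*

1. *the segment $[-\lambda,\lambda]\times\{0\}$ is $\epsilon$-flat;*
2. *every point is the center of an $\epsilon$-flat segment of length $2\lambda$;*
3. *$|\varphi(0,s)-\varphi_*|\le D$ for all $|s|\le2$ and some constant $\varphi_*$.*

*Then, with $\nu:=\kappa-\kappa_{1/\lambda}$,*
$$\Big|\int\varphi(y)\,\nu(y_1)\kappa(y_2)\,dy\Big|\le C(\epsilon+\lambda^{-5}D).$$

*Proof.* We first find a family of non-crossing lines along which $\varphi$ is nearly constant, and then integrate along them.

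*The lines.* Let $I=[-\lambda/2,\lambda/2]$. Let $\mathcal L$ be the set of affine functions on $I$ that have slope at most $7/\lambda$ in absolute value and on whose graph $\varphi$ varies by at most $2\epsilon$. By condition 1 it contains the zero function.

Take $x\in[-1,1]\times[-3,3]$, and let $\vartheta$ be the angle between its flat segment and the horizontal. If $|\sin\vartheta|\ge6/\lambda$, call $x$ *steep*. Its segment then meets $[-\lambda,\lambda]\times\{0\}$, so $|\varphi(x)-\varphi(0)|\le2\epsilon$. Otherwise $|\cos\vartheta|\ge\sqrt3/2$, and the segment contains the graph of some $\ell^x\in\mathcal L$ through $x$.

By Zorn's lemma, choose a maximal subfamily $\mathcal M\subset\mathcal L$ with pairwise disjoint graphs. Disjointness over $I$ implies that, on $\mathcal M$, the slope is a $(2/\lambda)$-Lipschitz function of the intercept. Extend it to a $(2/\lambda)$-Lipschitz function $\mu:\mathbb R\to[-7/\lambda,7/\lambda]$, and put
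$$\ell_s(t):=s+\mu(s)t.$$
For each $t\in I$, this is non-decreasing in $s$.

*Near constancy.* We claim that
$$|\varphi(t,\ell_s(t))-\varphi(0,s)|\le12\epsilon\qquad(|t|\le1,\ |s|\le2).\tag{5}$$
Fix $s$ and consider the points $x=(t,\ell_s(t))$ with $|t|\le1$. They lie in $[-1,1]\times[-3,3]$. If $x$ is not steep, then by maximality $\ell^x$ meets some $\ell_{s(x)}\in\mathcal M$. Call $x$ *upper* if $s(x)\ge s$ and *lower* otherwise.

Let $x,x'$ be upper, with $s\le s(x)\le s(x')$. The function $\ell^{x'}-\ell_{s(x)}$ is non-positive at the abscissa of $x'$, and non-negative where $\ell^{x'}$ meets $\ell_{s(x')}$. So both $\ell^x$ and $\ell^{x'}$ meet $\ell_{s(x)}$, which gives
$$|\varphi(x)-\varphi(x')|\le\epsilon+2\epsilon+\epsilon.$$
The same bound holds for two lower points by symmetry, and for two steep points by the above. The values of $\varphi$ on our segment form an interval, by continuity, and this interval is covered by three sets of diameter at most $4\epsilon$. This proves (5).

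*Integration.* For $|t|\le1$ the map $s\mapsto\ell_s(t)$ is bi-Lipschitz, with derivative $1+\mu'(s)t$ almost everywhere. Since $\int\nu=0$, the integral in the lemma equals
$$\iint\big(\varphi(t,\ell_s(t))-\varphi_*\big)\,\nu(t)\,q_s(t)\,dt\,ds,\qquad q_s(t):=\kappa(s+\mu(s)t)\,(1+\mu'(s)t).$$
The integrand vanishes unless $|t|\le1$ and $|s|\le2$. We have $\|\nu\|_1\le C$, so by (5) we may replace $\varphi(t,\ell_s(t))$ by $\varphi(0,s)$ at a cost of $C\epsilon$.

Both $\mu$ and $\mu'$ are $O(1/\lambda)$, so the fifth derivative of $q_s$ is $O(\lambda^{-5})$ on $[-1,1]$. The function $\nu$ annihilates polynomials of degree at most four. Taylor's theorem gives $|\int\nu q_s|\le C\lambda^{-5}$, and condition 3 finishes the proof. □

**Lemma 4** (A common reproducing kernel). *Let $f,g:\mathbb R^2\to\mathbb R$ be continuous with $\|f-g\|_\infty\le\Delta$. Suppose that each has an $\epsilon$-flat ellipse of area at least $\pi$ centered at every point. Suppose also that, for some $\rho\ge1$,*
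$$|f-f(0)|\le\epsilon\ \text{ on }[-1,1]^2,\qquad |g-g(0)|\le\epsilon\ \text{ on }[-1/\rho,1/\rho]\times[-\rho,\rho].$$
*Let $J$ be the least positive integer with $\lambda^J\ge\rho$. Then*
$$\Big|\int\Phi_Jf-f(0)\Big|+\Big|\int\Phi_Jg-g(0)\Big|\le CJ(\epsilon+\lambda^{-5}\Delta).$$

*Proof.* Write $M_{i,j}f:=\int f(y)\kappa_{s_i}(y_1)\kappa_{t_j}(y_2)\,dy$. The kernel telescopes in two ways:
$$\int\Phi_Jf=M_{1,0}f+\sum_{j=1}^{J-1}(M_{j+1,j}-M_{j,j})f,$$
$$\int\Phi_Jg=M_{J,J-1}g+\sum_{j=1}^{J-1}(M_{j,j-1}-M_{j,j})g.$$
We have $s_1,t_0\le1$, $s_J\le1/\rho$ and $t_{J-1}\le\rho/\lambda$. The leading terms are therefore within $C\epsilon$ of $f(0)$ and $g(0)$ respectively.

Fix $1\le j\le J-1$. Then $s_jt_j=\lambda^{-2}$, $\lambda s_j\le1$ and $\lambda t_j\le\rho$. We apply Lemma 3 to $\varphi(y)=f(s_jy_1,t_jy_2)$.

- Condition 1 holds because $\lambda s_j\le1$.
- The flat ellipses of $\varphi$ have area at least $\pi\lambda^2$, so their major axes give condition 2.
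- Since $2t_j\le\rho$, condition 3 holds with $\varphi_*=g(0)$ and $D=\epsilon+\Delta$.

Hence $|(M_{j+1,j}-M_{j,j})f|\le C(\epsilon+\lambda^{-5}\Delta)$.

Next take $\varphi(y)=g(s_jy_2,t_jy_1)$. Condition 1 holds because $\lambda t_j\le\rho$, and condition 2 holds as before. Condition 3 holds with $\varphi_*=f(0)$ and the same $D$, because $2s_j\le1$. This gives the same bound for $(M_{j,j-1}-M_{j,j})g$. Summing over $j$ proves the lemma. □

*Proof of Theorem 1.* Work on the event of Lemma 2. Put $g=\widetilde f$, $u=f-g$, $\Delta=\|u\|_\infty$ and $\epsilon=3R_k^a(f)$. Define $v$ by $\sigma_n(v^a)=\epsilon$. By (1), for large $n$,
$$1/n\le\epsilon\le6,\qquad 1/n\le v\le1.$$
Both $R_k^a(f)$ and $R_k^a(g)$ are less than $\epsilon$. So at every $x$, each of $f$ and $g$ has an $\epsilon$-flat ellipsoid $x+E_{\mathbf H}$ with $\mathbf H\in\mathcal H_k$ and $v(\mathbf H)\ge v$. All its semi-axes lie in $[v,1]$.

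Choose a point of $[-2,2]^d$ where $|u|=\Delta$, and use it as the origin. All tests below are centered there. Let $E=E_{\mathbf H_1}$ and $F=E_{\mathbf H_2}$ be the flat ellipsoids of $f$ and $g$ at that point.

*The cases $2k<d$, and $d\ge4$ with $2k\ge d$.* If $2k<d$, the $d-k$ shortest semi-axes of $E$ are equal, so they are at least $v^{1/(d-k)}$. The same holds for $F$. We take $\mathbf H=v^{2/(d-k)}\mathbf I$. In the other case we take $\mathbf H=(\mathbf H_1^{-1}+\mathbf H_2^{-1})^{-1}$, for which
$$\det\mathbf H=\frac{\det\mathbf H_1\det\mathbf H_2}{\det(\mathbf H_1+\mathbf H_2)}\ge2^{-d}v^4.$$
In both cases $E_{\mathbf H}\subset E\cap F$, $v(\mathbf H)\ge cv^a$ and $\mathbf H\succeq(v^2/2)\mathbf I$. The test $\psi$ with template $\Theta_0$ and $A=(\mathbf H/d)^{1/2}$ is supported in $E\cap F$, integrates to one, and has $\tau(\psi)\le C\epsilon$. By (3),
$$\Delta\le\Big|\int\psi u\Big|+2\epsilon\|\psi\|_1\le C\epsilon.$$

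In the two remaining cases we may assume $\Lambda_n\epsilon\le1$, because $\Delta\le1$.

*The case $(d,k)=(2,1)$.* Shrink $E$ and $F$ to have area exactly $\pi v$. Choose a linear map $A$ that sends the disc $\sqrt2B$ onto $E$. After composing with a rotation, $A^{-1}F$ has semi-axes $\sqrt2/\rho$ and $\sqrt2\rho$ along the first and second coordinate axes, with $\rho\ge1$. Since $F\subset B\subset v^{-1}E$, we have $\rho\le1/v\le n$. Also $|\det A|=v/2$, $\|A\|\le1$ and $\|A^{-1}\|\le\sqrt2/v$.

Lemma 4 applies to $f\circ A$ and $g\circ A$, with $J\le J_n$. For the test $\psi$ with template $\Phi_J$ and matrix $A$, it gives
$$\Delta\le\Big|\int\psi u\Big|+CJ_n(\epsilon+\lambda^{-5}\Delta).\tag{6}$$
By (2), $\tau(\psi)\le C\Lambda_n\epsilon$, so (3) bounds the first term by $C\Lambda_n\epsilon$. Since $J_n\lambda^{-5}\to0$, the term containing $\Delta$ on the right can be absorbed. Thus $\Delta\le C\Lambda_n\epsilon$.

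*The case $(d,k)=(3,2)$.* We slice space into parallel planes on which the same kernel works. The two longest semi-axes of $E$ are at least $\sqrt v$, and likewise for $F$. The planes spanned by these two pairs of axes share a line. Hence there is a unit vector $e$ with $\sqrt v\,e\in E\cap F$.

Let $\Pi=e^\perp$. For every $\mathbf H\preceq\mathbf I$,
$$\operatorname{area}(E_{\mathbf H}\cap\Pi)=\frac{\pi v(\mathbf H)}{|\mathbf H^{1/2}e|}\ge\pi v(\mathbf H).$$
So on every plane parallel to $\Pi$, both $f$ and $g$ have $\epsilon$-flat ellipses of area at least $\pi v$ at every point.

Choose centered ellipses $E'\subset\frac12(E\cap\Pi)$ and $F'\subset\frac12(F\cap\Pi)$ of area $\pi v/4$. Their semi-axes lie in $[v/2,1/2]$. Construct $A_0:\mathbb R^2\to\Pi$ and $\rho\le1/v$ from $E',F'$ as in the planar case, and set
$$A(y,z):=A_0y+\tfrac12\sqrt v\,z\,e.$$
Then $|\det A|=v^{3/2}/16$, $\|A\|\le1$ and $\|A^{-1}\|\le C/v$.

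For $|z|\le1$, convexity gives $\frac12\sqrt v\,ze+E'\subset E$ and $\frac12\sqrt v\,ze+F'\subset F$. Lemma 4 therefore applies to $f(A(\cdot,z))$ and $g(A(\cdot,z))$, with $2\epsilon$ in place of $\epsilon$ and with the same $J$ for all such $z$. Moreover $|u(A(0,z))-u(0)|\le2\epsilon$. It follows that
$$\Big|\int\Phi_J(y)\,u(A(y,z))\,dy-u(0)\Big|\le CJ_n(\epsilon+\lambda^{-5}\Delta).$$
Integrating against $\kappa(z)$ gives (6) for the test with template $\Phi_J(y)\kappa(z)$ and matrix $A$. Its noise level is at most $C\Lambda_n\sigma_n(v^{3/2})=C\Lambda_n\epsilon$. We conclude as in the plane. □

## 6. Lower Bound in the Plane

**Theorem 2.** [The factor $\Lambda_n$ is necessary] *Let $d=2$, let $n$ be sufficiently large, and let $\delta\in[n^{-1/5},1]$. There are $f_0,f_1\in\mathcal D$ with $R_1^1(f_i)\le C\delta/\Lambda_n$ such that every estimator $\widehat f$ has $\max_i\mathbb E_{f_i}\|\widehat f-f_i\|_\infty\ge c\delta$. Together with Theorem 1, this gives*
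$$\inf_{\widehat f}\ \sup_{f\in\mathcal D}\ \frac{\mathbb E_f\|\widehat f-f\|_\infty}{R_1^1(f)}\asymp\frac{\log n}{\log\log n}.$$

All our lower bounds use the following way of turning a function into a density, in any dimension. Let
$$\chi(x):=3^{-d}\prod_{i=1}^d\min\{1,(2-|x_i|)_+\},\qquad\theta(x):=\min\{1,(2-4|x|)_+\}.$$
The density $\chi$ is Lipschitz and is constant on $B$. The cutoff $\theta$ is $4$-Lipschitz, equals $1$ on $\frac14B$, and vanishes outside $\frac12B$. For continuous $\varphi:\mathbb R^d\to[0,1]$ and $\delta\in(0,1]$, put
$$f_\varphi:=(\chi+\tfrac12\delta\theta\varphi)/Z_\varphi,$$
where $Z_\varphi\in[1,3/2]$ is the normalizing constant. Then $f_\varphi\in\mathcal D$. If $E_{\mathbf H}\subset rB$, the stated properties of $\chi$ and $\theta$ give
$$\omega_{f_\varphi}(x,\mathbf H)\le\begin{cases}\delta\,(\omega_\varphi(x,\mathbf H)+4r)&\text{if }|x|\le3/4,\ r\le1/4,\\ Cr&\text{if }|x|>3/4,\ r\le1/4,\\ Cr+\delta&\text{always.}\end{cases}\tag{7}$$

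**Lemma 5.** *Let $\varphi_0,\varphi_1:\mathbb R^d\to[0,1]$ be continuous, with $|\varphi_0-\varphi_1|\ge1/4$ somewhere in $\frac14B$. Let $W:=\int_B(\varphi_0-\varphi_1)^2$, and suppose that $W\le24^{-2}$ and $n\delta^2W\le C_1$. Then, with $f_i=f_{\varphi_i}$, every estimator satisfies*
$$\max_i\mathbb E_{f_i}\|\widehat f-f_i\|_\infty\ge c\delta,$$
*where $c$ depends on $d$ and $C_1$.*

*Proof.* Write $Z_i=Z_{\varphi_i}$. Then $|Z_0-Z_1|\le\delta\sqrt W$ and
$$f_1-f_0=\frac{\delta\theta(\varphi_1-\varphi_0)}{2Z_1}+\frac{Z_0-Z_1}{Z_1}f_0.$$
So $\|f_1-f_0\|_\infty\ge\delta/12-\delta\sqrt W\ge\delta/24$. Since $f_0\ge c$ on $B$, the same identity bounds the chi-square divergence of $f_1$ from $f_0$ by $C\delta^2W$. The Kullback–Leibler divergence between the two sample distributions is thus at most $CC_1$. Any test between them has maximal error probability at least $e^{-CC_1}/4$ (Tsybakov, 2009, Theorem 2.2). Apply this to the test that picks the $f_i$ nearer to $\widehat f$. □

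*Proof of Theorem 2.* Define $w$ by $w^3=1/(n\delta^2\log n)$, so that $\log(1/w)\asymp\log n$. Let
$$\langle t\rangle:=\min\{\max\{|t|,w^2\},w\},\qquad\zeta(t):=\frac{\log(w/\langle t\rangle)}{\log(1/w)}\in[0,1],$$
and set
$$\varphi_0(x):=\zeta(x_2),\qquad\varphi_1(x):=\min\{\zeta(x_2),\,1-\zeta(x_1)\}.$$
Then $\varphi_0(0)=1$ and $\varphi_1(0)=0$. Also
$$\zeta(x_1)+\zeta(x_2)-1=\frac{\log\big(w^3/(\langle x_1\rangle\langle x_2\rangle)\big)}{\log(1/w)}.\tag{8}$$
The two functions differ only where $\langle x_1\rangle\langle x_2\rangle<w^3$. There $|x_1|,|x_2|<w$ and $|x_1x_2|<w^3$. Hence $W\le Cw^3\log(1/w)$, and Lemma 5 gives the lower bound $c\delta$.

It remains to bound the oracle. Put $m=(\log n)^4$ and $\eta=\log(3m)/\log(1/w)\le C/\Lambda_n$. Moving $t$ by at most $\langle t\rangle/2$ changes $\zeta(t)$ by at most $\eta$. At a point $x$, take the axis-parallel ellipse with the following semi-axes.

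- For $\varphi_0$, take $(mw,\ \langle x_2\rangle/2)$.
- For $\varphi_1$, if $\langle x_1\rangle\langle x_2\rangle\ge mw^3$, take $(\langle x_1\rangle/2,\ \langle x_2\rangle/2)$.
- For $\varphi_1$ otherwise, take $(\langle x_1\rangle/2,\ mw^3/\langle x_1\rangle)$.

The first two ellipses are $\eta$-flat. Every $y$ in the third has $\langle y_1\rangle\langle y_2\rangle\le3mw^3$. By (8),
$$1-\zeta(y_1)-\eta\le\varphi_1(y)\le1-\zeta(y_1),$$
so the third is $2\eta$-flat.

Each ellipse has radius at most $mw$ and $v(\mathbf H)\ge mw^3/4$. Moreover $\sigma_n(mw^3/4)=2\delta/\log n$. By (7), the infimum in Definition 2 is at most $C\delta/\Lambda_n$ for $|x|\le3/4$. For $|x|>3/4$, the disc of radius $(\log n/n)^{1/4}$ gives the bound $C(\log n/n)^{1/4}$, which is at most $\delta/\Lambda_n$ for large $n$. □

## 7. Lower Bounds in Higher Dimensions

Let $b(d,k):=d/(d-k)$ if $2k<d$, and $b(d,k):=2-1/\lceil d/2\rceil$ otherwise.

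**Theorem 3.** [A polynomial loss is necessary] *Let $d\ge3$, $1\le k\le d-1$ and $1\le a<b(d,k)$. There is $\gamma>0$ such that, for $n$ sufficiently large depending on $d,k,a$, there are $f_0,f_1\in\mathcal D$ with*
$$\max_iR_k^a(f_i)\le n^{-\gamma}\qquad\text{and}\qquad\inf_{\widehat f}\max_i\mathbb E_{f_i}\|\widehat f-f_i\|_\infty\ge c.$$

**Remark 3.** We have $b(d,k)=a(d,k)$ whenever $2k<d$ or $d=3$. In these cases the exponent in Theorem 1 cannot be lowered, even at the cost of a factor $n^{o(1)}$.

**Remark 4.** For $2k<d$, the proof of Theorem 1 uses only a ball contained in the oracle's ellipsoid. Estimating the $k$ long directions therefore cannot improve the worst-case exponent over that of a scalar bandwidth.

Fix integers $p>q\ge1$ with $p+q\le d$. Write $x=(y,z,x')\in\mathbb R^p\times\mathbb R^q\times\mathbb R^{d-p-q}$. For $0<w\le1$ define
$$\rho_w(x):=\frac{|y|}{\sqrt{w^2+|z|^2}},\qquad G_w:=(1-\rho_w)_+.$$
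For $(p,q)=(2,1)$ and $d=3$, the positive level sets of $\rho_w$ are hyperboloids of one sheet. Changing $w$ moves their waists but leaves their asymptotic cones fixed. The oracle can average along the lines they contain, whereas the densities we construct differ appreciably only near the waist.

**Lemma 6.**

(a) *For every $x$ and $0<r\le1$ there is $\mathbf H\in\mathcal H_{d-p}$ with $E_{\mathbf H}\subset rB$, $v(\mathbf H)=r^dw^p$ and $\omega_{G_w}(x,\mathbf H)\le2r$.*

(b) *For $w\le1/2$,*
$$0\le G_{2w}-G_w\le\min\Big\{1,\frac{6w^2}{|y|^2+|z|^2}\Big\},$$
*and the difference equals $1/2$ where $|y|=w$ and $z=0$.*

*Proof.* (a) Where $\rho_w\le1$, its gradients in $y$ and in $z$ have norm at most $1/w$ almost everywhere. So $G_w$ is $(2/w)$-Lipschitz.

Let $x=(y_0,z_0,x_0')$ and $\rho=\rho_w(x)$. Since $p\ge q+1$, there is a linear isometry $O:\mathbb R^{1+q}\to\mathbb R^p$ with $\rho\,O(w,z_0)=y_0$. The set
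$$\{(\rho\,O(w,z),\,z,\,x'):\ z\in\mathbb R^q,\ x'\in\mathbb R^{d-p-q}\}$$
is an affine subspace of dimension $d-p$ through $x$, and $\rho_w=\rho$ on it. Take the ellipsoid with semi-axes $r$ along this subspace and $rw$ in the $p$ orthogonal directions. Each of its points is within $rw$ of the subspace, which proves (a).

(b) We have $\rho_{2w}\le\rho_w$, and the difference vanishes unless $\rho_{2w}\le1$. In that case $|y|^2+|z|^2\le4(w^2+|z|^2)$ and
$$G_{2w}-G_w\le\rho_w-\rho_{2w}\le\sqrt{1+\frac{3w^2}{w^2+|z|^2}}-1\le\frac{3w^2}{2(w^2+|z|^2)}.$$
The last assertion follows by substitution. □

*Proof of Theorem 3.* If $2k<d$, take $(p,q)=(d-k,k)$. Otherwise take $p=\lceil d/2\rceil$ and $q=p-1$. In both cases $d-p\le k$ and $b:=b(d,k)=(p+q)/p$. Set
$$\delta=1,\qquad r=n^{-2\gamma},\qquad w=\sqrt r\;n^{-1/(p+q)},$$
$$\varphi_0=G_w,\qquad\varphi_1=\max\{G_w,\ G_{2w}-r\}.$$

By Lemma 6(b), these functions differ by $1/2-r$ at a point of norm $w$. They agree wherever
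$$|y|^2+|z|^2\ge6w^2/r=6n^{-2/(p+q)}.$$
Thus $W\le C/n$, and Lemma 5 gives the lower bound on the risk.

Since $G_{2w}-r\le\varphi_1\le G_{2w}$, Lemma 6(a) gives each $\varphi_i$ a $3r$-flat ellipsoid at every point, of radius at most $r$, with $\mathbf H\in\mathcal H_k$ and $v(\mathbf H)\ge r^dw^p$. By (7),
$$R_k^a(f_i)\le Cr+\sigma_n\big((r^dw^p)^a\big),\qquad n(r^dw^p)^a=n^{1-a/b}\,r^{a(d+p/2)}.$$
As $a<b$, we can choose $\gamma>0$ so small that the last quantity is at least $n^{5\gamma}$. Then $R_k^a(f_i)\le Cn^{-2\gamma}\le n^{-\gamma}$ for large $n$. □

## 8. Minimax Rates under Unknown Local Shape

The usual Hölder condition bounds the oscillation on balls. The oracle needs such a bound only on some ellipsoid of the same volume, whose shape may depend on both the point and the scale.

**Definition 4.** *For $0<\alpha\le1$ and $L>0$, let $\mathcal A(\alpha,L)$ be the set of $f\in\mathcal D$ with the following property. For every $x$ and every $h\in(0,1]$, there is $\mathbf H\in\mathcal H_{d-1}$ with $v(\mathbf H)\ge h^d$ and $\omega_f(x,\mathbf H)\le Lh^\alpha$.*

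By Lemma 1, the oracle attains the rate $(\log n/n)^{\alpha/(2\alpha+d)}$ on this class, just as on the ordinary Hölder class. Let
$$\mathcal R_n:=\inf_{\widehat f}\ \sup_{f\in\mathcal A(\alpha,L)}\mathbb E_f\|\widehat f-f\|_\infty.$$

**Theorem 4.** [Minimax rates] *There is $L_0=L_0(d)$ such that the following holds for $L\ge L_0$, $0<\alpha\le1$ and sufficiently large $n$, with $C$ depending on $d$ and $L$.*

*If $d=2$, then*
$$\mathcal R_n\le C\Lambda_n\Big(\frac{\log n}n\Big)^{\frac{\alpha}{2\alpha+2}}.$$
*If $d=3$, then*
$$c\,n^{-\frac{\alpha}{2\alpha+9/2}}\le\mathcal R_n\le C\Lambda_n\Big(\frac{\log n}n\Big)^{\frac{\alpha}{2\alpha+9/2}}.$$
*If $d\ge4$, then*
$$c\,n^{-\frac{\alpha}{2\alpha+3d/2}}\le\mathcal R_n\le C\Big(\frac{\log n}n\Big)^{\frac{\alpha}{2\alpha+2d}}.$$
*The upper bounds are attained without knowledge of $\alpha$ or $L$.*

*Proof.* For $f\in\mathcal A(\alpha,L)$,
$$R_{d-1}^a(f)\le\inf_{0<h\le1}\{Lh^\alpha+\sigma_n(h^{ad})\}\le(L+1)\Big(\frac{\log n}n\Big)^{\frac{\alpha}{2\alpha+ad}}.$$
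Theorem 1 and Remark 1 give the upper bounds.

For the lower bounds let $d\ge3$ and $(p,q)=(2,1)$. Take $\varphi_0=G_w$, $\varphi_1=G_{2w}$ and $\delta=w^{2\alpha/d}$, where $w$ is defined by $n\delta^2w^3=1$. Then $\delta=n^{-\alpha/(2\alpha+3d/2)}$. By Lemma 6(b),
$$W\le C\int_{\mathbb R^3}\min\{1,6w^2/|\xi|^2\}^2\,d\xi\le Cw^3.$$
So Lemma 5 gives the lower bound $c\delta$, provided that $f_0,f_1\in\mathcal A(\alpha,L)$.

To check this, fix $h\in(0,1]$ and put $r=hw^{-2/d}$, so that $\delta r^\alpha=h^\alpha$. We use (7) in three cases.

- If $r\le1/4$ and $|x|\le3/4$, the ellipsoid of Lemma 6(a) has $v(\mathbf H)\ge r^dw^2=h^d$ and oscillation at most $6\delta r\le6h^\alpha$.
- If $r\le1/4$ and $|x|>3/4$, the ball of radius $h$ has oscillation at most $Ch$.
- If $r>1/4$, then $\delta\le4h^\alpha$, and the ball of radius $h$ has oscillation at most $Ch+\delta\le Ch^\alpha$.

The constants depend only on $d$, which defines $L_0$. □

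**Remark 5.** In dimension three, ignorance of the local shape raises the effective dimension from $3$ to exactly $9/2$. For $d\ge4$ the effective dimension lies between $3d/2$ and $2d$, and its exact value is left open.

## References

Caffarelli, L., Feldman, M., and McCann, R. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *Journal of the American Mathematical Society*, 2002.

Devroye, L. and Lugosi, G. Variable kernel estimates: on the impossibility of tuning the parameters. In *High Dimensional Probability II*, 2000.

Einmahl, U. and Mason, D. M. Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 2005.

Goldenshluger, A. and Lepski, O. Universal pointwise selection rule in multivariate function estimation. *Bernoulli*, 2008.

Goldenshluger, A. and Lepski, O. On adaptive minimax density estimation on $\mathbb R^d$. *Probability Theory and Related Fields*, 2014.

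Jiang, H. Uniform convergence rates for kernel density estimation. *ICML*, 2017.

Kerkyacharian, G., Lepski, O., and Picard, D. Nonlinear estimation in anisotropic multi-index denoising. *Probability Theory and Related Fields*, 2001.

Kim, J., Shin, J., Rinaldo, A., and Wasserman, L. Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *ICML*, 2019.

Lepski, O. Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Annals of Statistics*, 2013.

Lepski, O. Adaptive estimation over anisotropic functional classes via oracle approach. *Annals of Statistics*, 2015.

Lepski, O., Mammen, E., and Spokoiny, V. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Annals of Statistics*, 1997.

Nemirovski, A. Nonparametric estimation of smooth regression functions. *Soviet Journal of Computer and Systems Sciences*, 1985.

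Smolyak, S. A. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

Terrell, G. R. and Scott, D. W. Variable kernel density estimation. *Annals of Statistics*, 1992.

Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.

Varet, S., Lacour, C., Massart, P., and Rivoirard, V. Numerical performance of Penalized Comparison to Overfitting for multivariate kernel density estimation. arXiv:1902.01075, 2019.

Vincent, P. and Bengio, Y. Manifold Parzen windows. *Advances in Neural Information Processing Systems*, 2002.
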